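# How many pivot movements does Gaussian elimination need? Optimal growth and threshold pivoting on random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an $n\times n$ real Gaussian matrix, partial pivoting exchanges rows at all but about $\log n$ steps. We determine how much stability these exchanges buy. For fixed $\delta>0$ and $1\le s\le n^{1-\delta}$, the least growth factor attainable on such a matrix with $s$ row or column exchanges has order $n^{3/2}/(s\sqrt{\log n})$. For any nonsingular real matrix multiplied by a Haar orthogonal matrix, $n^\sigma$ exchanges ($0\le\sigma\le1$) suffice for growth $n^{\max(3/2-\sigma,\,1)+o(1)}$, and this exponent is optimal in the worst case. We also analyze threshold pivoting on Gaussian matrices with threshold $n^{-a}$, for fixed $0<a<1$. It makes $(2/\sqrt\pi+o(1))\,n^{1-a}\sqrt{\log n}$ exchanges. Its growth is $n^{1/2+\phi(a)}$ up to logarithmic factors, where $\phi(a)=\min_{p\in\mathbb N}\{1/p+(p-1)a/2\}>a$, so it misses the optimum by a power of $n$. All results hold with high probability, in exact arithmetic.

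## 1. Introduction and background

Gaussian elimination (GE) produces a factorization $PAP'=LU$, where the permutation matrices $P,P'$ record the row and column exchanges, or *pivot movements*. These movements limit the growth factor, which controls rounding errors. They also move data, which is expensive on parallel machines.

Peca-Medlin [9] counted the movements made by GE with partial pivoting (GEPP). On a Gaussian matrix, or on any nonsingular matrix after Haar orthogonal preconditioning, the count is $n-\Upsilon_n$, where $\Upsilon_n$ is the number of cycles of a uniform permutation. Its mean is $n-\log n+O(1)$. In his experiments, none of the fast random transformations tested did noticeably better on inputs that required many movements. This raises the question of how many movements stability actually requires.

The two extremes are understood. Following work in [6, 11, 15], Urschel [16] showed that Gaussian matrices have growth of order $n^{3/2}$ without pivoting and $n^{1/2+o(1)}$ under GEPP. (His growth factor involves only $L$ and $U$.) He also showed that Haar preconditioning without pivoting gives growth $O(n^{3/2}\sqrt{\log n})$ for every nonsingular input. Shah and Urschel [12] study which growth row exchanges can achieve when their number is unrestricted.

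Between the extremes, the standard practical device is threshold pivoting [3, 8], which keeps the diagonal entry unless it is much smaller than the rest of its column. Worst-case bounds and experiments appear in [8, 14]. We know of no rigorous average-case analysis of this rule, and of no earlier lower bound on growth in terms of the number of movements.

This paper finds the optimal trade-off between movements and growth, and then locates threshold pivoting relative to it.

### 1.1. Outline of paper

Section 2 states the two theorems and their consequences. Section 3 proves the lower bound on growth. Section 4 constructs row orders that attain it, and treats arbitrary preconditioned inputs. Section 5 analyzes threshold pivoting. Appendix A collects notation and standard Gaussian estimates.

## 2. Pivot movements and growth for random matrices

Throughout, $G$ is $n\times n$ with iid $N(0,1)$ entries, and $\ell=\log n$. Let $\beta(A)$ be the largest absolute entry of $A$ and of all the Schur complements formed by GE without pivoting. As in [9], the growth factor is $\rho(A)=\beta(A)/\|A\|_{\max}$. It is infinite if the elimination breaks down.

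**Definition 1.** Let $\rho_s(A)$ be the minimum of $\rho(PAP')$ over all permutation matrices $P,P'$ that together are products of at most $s$ transpositions.

A product of $s$ transpositions can be carried out with at most $s$ pivot movements [9, Section 3]. So $\rho_s$ is the best growth available to any strategy that makes at most $s$ movements, even one with unlimited computing time.

**Theorem 1.** *The following hold with high probability (w.h.p.), with constants $c,C>0$ depending only on the fixed number $\delta>0$.*

(I) *If $1\le s\le n^{1-\delta}$, then*
$$c\,\frac{n^{3/2}}{s\sqrt{\log n}}\le\rho_s(G)\le C\,\frac{n^{3/2}}{s\sqrt{\log n}}.$$

(II) *If $1\le s\le n^{1/2-\delta}$ and $Q\sim\operatorname{Haar}(\mathrm O(n))$, then for any nonsingular real $A$, with probability estimates uniform in $A$,*
$$\rho_s(QA)\le C\,\frac{n^{3/2}(\log n)^2}{s}.$$

*Both upper bounds use row movements only.*

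The proof occupies Sections 3 and 4.

**Corollary 1.** *Fix $\sigma\in[0,1]$ and let $s=\lceil n^\sigma\rceil$.*

(a) *W.h.p. $\rho_s(G)=n^{3/2-\sigma+o(1)}$. The same holds for $UGV^T$ whenever $(U,V)$ is a pair of orthogonal matrices independent of $G$.*

(b) *For every nonsingular real $A$, w.h.p. $\rho_s(QA)\le n^{\max(3/2-\sigma,1)+o(1)}$. Some sequence of inputs attains this exponent.*

*Proof.* The upper bounds follow from Theorem 1, since $\rho_s$ decreases in $s$. The lower bound in (a) is part (I) when $\sigma<1$. When $\sigma=1$ it follows from $\beta(PGP')\ge|\det G|^{1/n}\ge c\sqrt n$. Also, $UGV^T\sim G$.

For $\sigma\le1/2$, the relation $QG\sim G$ and Fubini's theorem give an input attaining the exponent in (b). For $\sigma>1/2$, take $A=I$. The last pivot of $PQP'$ is the reciprocal of an entry of $Q$, as in [5]. Hence $\rho_s(Q)\ge\|Q\|_{\max}^{-2}\ge cn/\ell$. ∎

Thus matching the growth of GEPP on Gaussian inputs takes $n^{1-o(1)}$ movements, and no butterfly, Walsh or cosine transformation changes this. On the other hand, after Haar preconditioning, $\sqrt n$ movements already achieve the best possible worst-case exponent.

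**Definition 2.** *Threshold pivoting* with $\tau\in(0,1]$ keeps the diagonal row if its leading entry is at least $\tau$ times the largest entry of the active column, in absolute value. Otherwise it exchanges the diagonal row with the row containing that largest entry. Write $\Pi_\tau(A)$ for the number of movements and $\rho^{\tau}(A)$ for the resulting growth factor.

**Theorem 2.** *Fix $a\in(0,1)$ and let $\tau=n^{-a}$. Put*
$$\phi(a)=\min_{p\in\{1,2,\dots\}}\Big\{\frac1p+\frac{(p-1)a}2\Big\}.$$
*There is $C=C(a)$ such that w.h.p.*

(I) $\ \Pi_\tau(G)=\big(\tfrac2{\sqrt\pi}+o(1)\big)\,\tau n\sqrt{\log n}$;

(II) $\ n^{1/2+\phi(a)}(\log n)^{-C}\le\rho^\tau(G)\le n^{1/2+\phi(a)}(\log n)^{C}$.

The proof is in Section 5. Right multiplication by a nonsingular upper triangular matrix only rescales each active column. The $QR$ argument of [9] therefore gives the following.

**Corollary 2.** *Part (I) of Theorem 2 holds for $QA$, for every nonsingular real $A$.*

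**Example 1.** With $\tau=n^{-1/2}$, threshold pivoting makes $n^{1/2+o(1)}$ movements and has growth $n^{5/4+o(1)}$. The same number of well-chosen movements gives growth $n^{1+o(1)}$.

**Remark 1.** The function $\phi$ is piecewise linear, with corners at $a=2/(p(p+1))$ for $p\ge2$. It satisfies $\phi(a)>a$, and $\phi(a)\sim\sqrt{2a}$ as $a\to0$. The gap arises because the threshold test restricts one step at a time, while several consecutive small pivots can compound. Spielman and Yu [13] use runs of unfavorable steps in a related way, to bound the upper tail of GEPP growth from below.

## 3. Leading blocks of Gaussian matrices

For $I\subset[n]$ with $|I|=k$, put $h(I)=(1+\|G_{I,[k]}^{-1}\|_F^2)^{1/2}$. Write $M_k=G_{[k],[k]}$, $h_k=h([k])$ and $h_0=1$.

Each entry of the Schur complement of $G_{I,[k]}$ has the form $\zeta-x^TG_{I,[k]}^{-1}y$, where $\zeta,x,y$ are Gaussian and independent of the block and of each other. By (A1), for fixed $I$ and with overwhelming probability (w.o.p.),
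$$\text{every entry of this Schur complement is at most } C\ell\,h(I).\tag{1}$$

We will use a block inverse formula. Let $Z$ have full row rank, and let the columns of $N$ be an orthonormal basis of $\ker Z$. Let $X$ complete $Z$ to an invertible matrix, and put $B=XN$. Direct multiplication gives
$$\begin{bmatrix}Z\\X\end{bmatrix}^{-1}=[\,Z^\dagger,\ 0\,]+NB^{-1}[\,-XZ^\dagger,\ I\,].\tag{2}$$
The two terms have orthogonal ranges.

Adding a Gaussian column to $G$ when $k=n$, define
$$Z_{k,d}=G_{[k-d],[k]},\qquad V_{k,d}=\big(1+|Z_{k,d}^\dagger G_{[k-d],k+1}|^2\big)^{1/2},\qquad \kappa_k=\big(1+\|Z_{k,1}^\dagger\|_F^2\big)^{1/2}.$$
The proof of part (i) below follows [16, Lemma 3.1], which treats the transpose of the case $d=0$.

**Lemma 1.** (i) *For fixed $d$, the $V_{k,d}$ are independent. Each $V_{k,d}^{-2}$ is distributed as the sum of the squares of $d+1$ coordinates of a uniform unit vector in $\mathbb R^{k+1}$.*

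(ii) *For $x>0$, both $V_{k,0}$ and $h_k$ exceed $x\sqrt k$ with probability at most $C/x$. Both $V_{k,1}$ and $\kappa_k$ do so with probability at most $C/x^2$.*

(iii) *Conditionally on the first $k-1$ rows,*
$$\mathbb P(h_k>\lambda)\le C\min(1,\kappa_k/\lambda),\qquad \mathbb P(\|M_k^{-1}\|_2>\lambda)\ge c\min(1,\kappa_k/\lambda).$$

*Proof.* The number $V_{k,d}^{-2}$ is the squared length of the projection of $e_{k+1}$ onto $\ker G_{[k-d],[k+1]}$. Apply an independent Haar rotation to the first $k+1$ columns. This makes the kernel uniform and leaves $V_{k',d}$ unchanged for all $k'>k$, proving (i).

The tails of $V_{k,0}$ and $V_{k,1}$ follow from (i). By (A1), conditionally on the first $k$ columns, each of the events $V_{k,0}\ge h_k/2$ and $V_{k,1}\ge\kappa_k/2$ has probability at least $c$. This proves (ii).

For (iii), apply (2) with $Z=Z_{k,1}$, a unit null vector $v$, and the last row $x^T$ of $M_k$. This gives
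$$h_k^2=\kappa_k^2+|M_k^{-T}v|^2,\qquad |M_k^{-T}v|^2=\frac{1+|x^TZ^\dagger|^2}{(x\cdot v)^2}.$$
Given $Z$, the variable $x\cdot v$ is standard normal and independent of $x^TZ^\dagger$. Both bounds now follow from (A1). ∎

The next estimate is strong enough to survive a union bound over pivot orders.

**Proposition 1.** *There is $c>0$ such that, for $1\le K\le cn$,*
$$\mathbb P\Big(\beta(G)\le c\,\frac{n^{3/2}\log(n/K)}{K}\Big)\le4e^{-2K}.$$

*Proof.* By Lemma 1(i), with probability $1-e^{-cn}$ at least $c'n$ indices $k\in[n/4,n/2]$ satisfy $V_{k,1}\ge\sqrt k$. Given the first $k$ columns, this inequality has probability at most $\kappa_k^2/k$. Azuma's inequality then gives a small $c_1>0$ for which, outside probability $2e^{-c_1n}$, at least $c_1n$ of these indices have $\kappa_k\ge c_1\sqrt n$.

Let $\lambda=c_2n^{3/2}/K$, and let $p_k$ be the conditional probability of $\|M_k^{-1}\|_2>\lambda$ given the first $k-1$ rows. If $c_2$ and $K/n$ are small, Lemma 1(iii) gives $\sum_{k\le n/2}p_k\ge2K$ on the preceding event. The process
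$$\mathbf 1\{\|M_t^{-1}\|_2\le\lambda\text{ for all }t\le k\}\,\exp\Big(\sum_{t\le k}p_t\Big)$$
is a supermartingale. So, outside a further probability $e^{-2K}$, some $k\le n/2$ has $\|M_k^{-1}\|_2>\lambda$.

Condition on the first such $k$ and on $M_k$. The diagonal entries of the Schur complement are then independent. Each has the form $\|M_k^{-1}\|_2\,\zeta_1\zeta_2+Y$, with $\zeta_1,\zeta_2$ independent standard normals and $Y$ symmetric and independent of them.

Take $u^2=\frac14\log(n/K)$. Each diagonal entry exceeds $\lambda u^2$ in absolute value with probability at least $\frac12\mathbb P(|\zeta_1|>u)^2\ge c\sqrt{K/n}$. There are at least $n/2$ such entries. They all fail with probability at most $e^{-c\sqrt{nK}}\le e^{-2K}$. ∎

### 3.1. Proof of the lower bound in (I) of Theorem 1

Definition 1 allows at most $n^{2s}$ pairs $(P,P')$, and each $PGP'$ is Gaussian. Apply Proposition 1 with $K=2s\ell$, for which $\log(n/K)\ge\delta\ell/2$. Outside probability $4n^{-2s}$, every pair has $\beta(PGP')\ge c\delta n^{3/2}/s$. Dividing by $\|G\|_{\max}\asymp\sqrt\ell$ finishes the proof. ∎

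## 4. Reordering rows with few movements

An ill-conditioned leading block can be repaired by a bounded number of local movements.

**Lemma 2.** *Fix $\theta>0$. Call $k$ clean if $h_k\le n^\theta\sqrt{k+1}$. There is $p=p(\theta)$ such that w.h.p.:*

(i) *$0$ and $n$ are clean, and successive clean indices differ by at most $p$;*

(ii) *for successive clean indices $k_0<k_1$, rows $k_0+1,\dots,k_1$ can be reordered so that the new leading row sets $I_k$ satisfy $h(I_k)\le n^{3\theta}\sqrt k$ for $k_0<k\le k_1$.*

*Proof.* If $k$ is not clean, then $V_{k,0}\le n^{-\theta/2}h_k$ or $V_{k,0}>n^{\theta/2}\sqrt k$. Events of the first kind have conditional probability at most $Cn^{-\theta/2}$ given the first $k$ columns, by (A1). Events of the second kind are independent and obey the same bound. So $p$ given consecutive indices all fail to be clean with probability at most $2^{p+1}(Cn^{-\theta/2})^{p/2}$. This is below $n^{-2}$ for large $p$. Together with Lemma 1(ii), it proves (i).

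For (ii), the estimates below hold w.o.p. for each fixed $k_0$ and $d=k_1-k_0\le p$, and hence for all such pairs at once. Put $Z_j=G_{[k_0],[k_0+j]}$. Choose orthonormal $v_1,\dots,v_d$ so that the first $j$ span $\ker Z_j$, padded with zeros. Let $X$ consist of rows $k_0+1,\dots,k_1$ of $M_{k_1}$, and put $B=X[v_1,\dots,v_d]$.

Given $Z_d$, the matrices $B$ and $XZ_d^\dagger$ are independent. With $y$ a top right singular vector of $B^{-1}$, formula (2) gives
$$h_{k_1}\ge\|B^{-1}\|_2\,\big(1+|y^TXZ_d^\dagger|^2\big)^{1/2}.$$
The last factor has the law of $V_{k_1,d}$, so it is at least $c\sqrt{(k_1+1)/\ell}$. When $k_1$ is clean, it follows that $\|B^{-1}\|_2\le Cn^\theta\sqrt\ell$.

Order the rows by applying GEPP to $B$. In the resulting factorization, $\|L\|_2$ and $\|L^{-1}\|_2$ are bounded in terms of $p$. Hence every leading block of the reordered $B$ has inverse of norm at most $C\|B^{-1}\|_2$.

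Next, $\|Z_j^\dagger\|_F\le h_{k_0}$. So each row $x^T$ of $X$, truncated to $k_0+j$ coordinates, satisfies $|x^TZ_j^\dagger|\le C\sqrt\ell\,h_{k_0}$. Applying (2) to $Z_j$ gives
$$h(I_{k_0+j})\le C\ell n^\theta h_{k_0}\le n^{3\theta}\sqrt{k_0+j}.\qquad∎$$

Each such *repair* uses at most $p$ transpositions and changes only the row sets inside its window. All the row sets that repairs can produce belong to a fixed family of size $O(n)$.

Repairing every bad index separately would miss the lower bound by a factor of $\log n$. To recover this factor, we clear about $\log n$ bad indices with one movement.

**Lemma 3.** *There is $c_0>0$ with the following property. Fix $p$ and $\delta>0$, let $n^{-1}\le\epsilon\le n^{-\delta/2}$, and put $\lambda=\sqrt n/\epsilon$. Let $\mathcal B\subset[n]$ be an interval of length $T$, where $1\le\epsilon T\le c_0\log(1/\epsilon)$.*

*Outside probability $C\epsilon^{1/20}\ell$, there is a row transposition $(i\ j)$ after which $h_k\le\lambda$ for all $k\in\mathcal B$. The indices $i,j$ lie in $\mathcal B$ and are not among its first or last $p$ indices.*

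*Before the transposition, the number $N_{\mathcal B}$ of $k\in\mathcal B$ with $h_k>\lambda$ satisfies $\|N_{\mathcal B}\|_{L^{3/2}}\le C\ell$.*

*Proof.* Let $i$ be the $(p+1)$st index of $\mathcal B$. Let $\mathcal J$ consist of the $J=\lfloor\epsilon^{-1/10}\rfloor$ indices just before its last $p$ indices. For $j\in\mathcal J$, let $G^j$ be $G$ with rows $i$ and $j$ exchanged. Each $G^j$ is Gaussian. Put $E_k^j=\{h_k(G^j)>\lambda\}$ and $\mathcal C=\{k:i<k<\min\mathcal J\}$.

By Lemma 1(ii), outside probability $CJ^2\epsilon$ no $E_k^j$ with $k\in\mathcal B\setminus\mathcal C$ occurs. It remains to treat $\mathcal C$.

Let $\mathcal F_k$ be generated by the rows with indices in $[k]\cup\mathcal J$. For $k\in\mathcal C$ and $j\neq j'$, put
$$p_k^j=\mathbb P(E_k^j\mid\mathcal F_{k-1}),\qquad r_k^{jj'}=\mathbb P(E_k^j\cap E_k^{j'}\mid\mathcal F_{k-1}).$$
Lemma 1 gives $p_k^j\le C\kappa_k(G^j)/\lambda$ and $\|p_k^j\|_{L^{3/2}}\le C\epsilon$. Given the rows in $[k]\setminus\{i\}$, the events $E_k^j$ and $E_k^{j'}$ are independent. Hence
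$$\mathbb E\,r_k^{jj'}\le C\,\mathbb E\min(1,\kappa_k/\lambda)^2\le C\epsilon^{3/2}.$$

We also need to control $\sum_k\kappa_k$. By (A1), $\kappa_k\le C\bar V_k$, where $\bar V_k$ is the conditional mean of $V_{k,1}$ given the first $k$ columns. Both $V_{k,1}-\bar V_k$ and $V_{k,1}-\mathbb EV_{k,1}$ are martingale difference sequences, the second by independence. Their terms have $L^{3/2}$ norm $O(\sqrt n)$. By (A4), $\sum_{k\in\mathcal C}\kappa_k\le CT\sqrt n$ outside probability $CT^{-1/2}$.

For a suitable absolute constant $C_1$, let $\nu$ be the first $k\in\mathcal C$ at which one of
$$p_k^j\le\tfrac12,\qquad\sum_{t\le k}p_t^j\le C_1\epsilon T,\qquad\sum_{t\le k}r_t^{jj'}\le\epsilon^{1/4}$$
fails for some $j\ne j'$, with $\nu=\infty$ if none does. The preceding estimates give
$$\mathbb P(\nu<\infty)\le C\big(JT\epsilon^{3/2}+JT^{-1/2}+J^2T\epsilon^{5/4}\big)\le C\epsilon^{1/20}\ell.$$

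Define
$$W_j=\prod_{k\in\mathcal C,\ k<\nu}\frac{1-\mathbf 1_{E_k^j}}{1-p_k^j}.$$
Since $\{k<\nu\}\in\mathcal F_{k-1}$, we have $\mathbb EW_j=1$. With $c_0=1/(40C_1)$, we also have $W_j\le e^{2C_1\epsilon T}\le\epsilon^{-1/20}$.

The $k$th factor of $W_jW_{j'}$ has conditional mean at most $1+4r_k^{jj'}$, so $\mathbb EW_jW_{j'}\le\exp(4\epsilon^{1/4})$. Therefore $J^{-1}\sum_jW_j$ has mean $1$ and variance at most $C\epsilon^{1/20}$. By Chebyshev's inequality, some $W_j$ is positive outside probability $C\epsilon^{1/20}$. If also $\nu=\infty$, this $j$ works.

Finally, decompose $N_{\mathcal B}$ in the row filtration of $G$. Its compensator has $L^{3/2}$ norm at most $C\epsilon T\le C\ell$. Its martingale part has variance at most $C\epsilon T$. This gives the last assertion. ∎

### 4.1. Proof of the upper bound in (I) of Theorem 1

Divide $[n]$ into $\lceil s/2\rceil$ intervals of nearly equal length. Take $\epsilon=c_0\delta s\ell/(6n)$ and $\theta=\delta/6$, with $p=p(\theta)$ from Lemma 2. For large $n$, Lemma 3 applies to every interval.

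Make its transposition wherever one exists. In each of the other intervals, repair the windows that contain an index with $h_k>\lambda$. These windows avoid the index ranges of the transpositions, because of the margins of width $p$. Since $n^{3\theta}\sqrt n\le\lambda$, all the resulting row sets satisfy $h(I_k)\le\lambda$.

By Hölder's inequality, the expected number of repairs per interval is at most $C\ell(\epsilon^{1/20}\ell)^{1/3}=o(1)$. So w.h.p. the repairs use fewer than $s/2$ transpositions, and the total is at most $s$.

The row sets belong to a fixed family of size $O(n^3)$, so (1) holds for all of them. Thus $\beta\le C\ell\lambda\le Cn^{3/2}/s$. Divide by $\|G\|_{\max}\asymp\sqrt\ell$. ∎

### 4.2. Proof of (II) of Theorem 1

By Haar invariance we may assume $A$ is upper triangular. The $m\times m$ Schur complement of $PQA$ is then $YA_m$. Here $A_m$ is the trailing $m\times m$ block of $A$, and $Y$ is the inverse transpose of the trailing block of $PQ$. Every column of $A_m$ has length at most $\sqrt n\,\|QA\|_{\max}$. This reduction is also used in [16, Section 2].

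For a fixed trailing row set, the law of $Y$ is invariant under left and right rotations. Two applications of the sphere bound in (A4) show that w.o.p.
$$\|YA_m\|_{\max}\le\frac{C\ell}{m}\,\|Y\|_F\,\sqrt n\,\|QA\|_{\max}.\tag{3}$$

Realize $Q$ by reversing the rows and columns of $\tilde Q$, where $G=\tilde Q\tilde R$ is the $QR$ factorization with positive diagonal. Trailing blocks of $PQ$ then correspond to blocks $\tilde Q_{I,[m]}$. Since $\tilde Q_{I,[m]}^{-1}=\tilde R_{[m],[m]}G_{I,[m]}^{-1}$, we have $\|Y\|_F\le\|G\|_2h(I)\le3\sqrt n\,h(I)$ w.h.p.

Put $\lambda_m=m\sqrt n\,\ell/s$, which is at least $n^\delta\sqrt m$. By Lemma 1(ii), the expected number of $m$ with $h_m>\lambda_m$ is at most
$$C\sum_m\sqrt m/\lambda_m\le Cs/\ell.$$
Repair these indices using Lemma 2 with $\theta=\delta/3$. W.h.p. this takes at most $s$ transpositions and gives $h(I_m)\le\lambda_m$ for all $m$. Only $O(n)$ row sets can occur, so (3) holds for all of them. It gives growth at most $Cn^{3/2}\ell^2/s$. ∎

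## 5. Threshold pivoting

Fix $a\in(0,1)$ and $\tau=n^{-a}$. Constants may now depend on $a$. Let $x_1,\dots,x_n$ be the rows of $G$, and let $\gamma$ be standard Gaussian measure on $\mathbb R^n$.

We may first shuffle the rows uniformly. Each step depends on the current order only through the diagonal row, and it leaves the remaining rows in uniform order. So the algorithm has the following equivalent description. At each step, a uniformly chosen remaining row is *offered*. It is either kept as the pivot row or *rejected* in favor of the row with the largest leading entry. A remaining row is *fresh* if it has never been rejected.

### 5.1. A product formula

At step $t$, choose orthonormal vectors $v_{t,1},v_{t,2},\dots$ as follows. For each $j$, the first $j$ of them span the vectors supported on $[t+j-1]$ that are orthogonal to the first $t-1$ pivot rows.

Write $v_t=v_{t,1}$, and let $w_t$ be the multiple of $v_t$ whose $t$th coordinate is $1$. The active column at step $t$ has entries $x_i\cdot w_t$. Put $z_t=\max_i|x_i\cdot v_t|$, the maximum being over the rows available at step $t$. Let $g_{t,j}$ be the inner product of the $t$th pivot row with $v_{t,j}$.

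**Lemma 4.** *For $1\le k<n$,*
$$|w_{k+1}|^2=\prod_{j=1}^k(1+X_{k+1-j,\,j}),\qquad X_{t,j}=\frac{g_{t,j+1}^2}{g_{t,1}^2+\dots+g_{t,j}^2}.$$

*Proof.* For $u\in\{k,k+1\}$, let $D_u$ be the Gram determinant of the first $k$ pivot rows, truncated to $u$ coordinates. Gram–Schmidt gives $D_u=\prod_{t\le k}\sum_{j\le u-t+1}g_{t,j}^2$. The rank-one determinant formula gives $D_{k+1}/D_k=|w_{k+1}|^2$. ∎

### 5.2. The law of the remaining rows

Let $\mathcal F_k$ record the offered indices, the pivot indices and the full pivot rows of the first $k$ steps. Put $m_k=n-k$. Define $b_t=|g_{t,1}|/\tau$ if the row offered at step $t$ is kept, and $b_t=|g_{t,1}|$ otherwise. Set
$$\mathcal K_k=\bigcap_{t\le k}\{|x\cdot v_t|\le b_t\},\qquad \mathcal K_{i,k}=\mathcal K_k\cap\bigcap_{\substack{t\le k\\ i\text{ rejected at }t}}\{|x\cdot v_t|<\tau b_t\}.$$
The only constraint that the history places on a remaining row is $x_i\in\mathcal K_{i,k}$. So, given $\mathcal F_k$, the remaining rows are independent, and $x_i$ has law $\gamma$ conditioned on $\mathcal K_{i,k}$. The corresponding description for GEPP is used in [6]. By (A2),
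$$\mathbb P(z_k>\ell\mid\mathcal F_{k-1})\le2ne^{-\ell^2/2}.\tag{4}$$

Rejected rows are confined to thin slabs, and the next lemma controls their effect. Let $N_{i,k}$ be the number of rejections of row $i$ up to step $k$.

**Lemma 5.** *For $\omega\in(0,1]$, the following is a martingale for $0\le k\le n-1$:*
$$\frac{\mathbf 1\{i\text{ remains after step }k\}\;\omega^{N_{i,k}}}{\gamma(\mathcal K_{i,k})}\ \prod_{t\le k}\Big(1-\frac{1-\omega}{m_{t-1}}\Big)^{-1}.$$

*Proof.* Given $\mathcal F_{k-1}$, fix the offer and all rows other than $x_i$. Run step $k$ with $x_i$ replaced by zero, obtaining a set $\mathcal K_{i,k}$. The actual row $x_i$ remains exactly when it lies in this set, and then the two runs agree. This has probability $\gamma(\mathcal K_{i,k})/\gamma(\mathcal K_{i,k-1})$. The zero row is rejected exactly when it is offered, which has probability $1/m_{k-1}$. ∎

Put $H_k=\sum_i\gamma(\mathcal K_{i,k})^{-1}$, summing over the remaining rows. Sum Lemma 5 over $i$ and apply the maximal inequality, first with $\omega=1$ and then with $\omega=1/\ell$. For the second choice,
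$$\prod_{t\le k}\Big(1-\frac{1-\omega}{m_{t-1}}\Big)\le\frac{m_k}{n}\,e^{\omega(1+\ell)}\le\frac{Cm_k}n.$$
So w.h.p., for all $k<n$,
$$H_k\le n^2,\qquad\sum_i\frac{\ell^{-N_{i,k}}}{\gamma(\mathcal K_{i,k})}\le C\ell m_k.\tag{5}$$

Set $r=\lceil3/a\rceil$, $q=\tau\ell^{r+4}$ and $\Delta=\lceil\ell^3\rceil$. Call time $k$ *regular* if
$$H_k\le\ell^{r+1}m_k,\qquad\gamma(\mathcal K_k)\ge1-q,\qquad b_t\le\ell\ \text{ at every rejection }t\le k.$$
Let $\nu$ be the first irregular time below $n$, with $\nu=n$ if there is none. Call a step *ordinary* if a fresh row is offered and kept.

On $\{\nu\ge k\}$, and conditionally on $\mathcal F_{k-1}$, step $k$ has the following properties. All densities are relative to $\gamma$.

- **(P1)** The offered row has density at most $H_{k-1}/m_{k-1}\le\ell^{r+1}$. The pivot row has density at most $H_{k-1}\le n^2$.
- **(P2)** At most a fraction $\tau\ell^{r+2}$ of the available rows are not fresh. Indeed, each such row contributes at least $1/(\tau\ell)$ to $H_{k-1}$.
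- **(P3)** The step is ordinary with probability at least $1-q$, by (P1), (P2) and (4). Restricted to that event, the law of the pivot row has density at most $(1-q)^{-1}$.

**Lemma 6.** *W.h.p. all of the following hold.*

(i) *$\nu=n$.*

(ii) *$|v_t\cdot v_k|\le\ell^{-1/2}$ whenever $k-t\ge\Delta$.*

(iii) *Each row is rejected fewer than $r$ times, and $\gamma(\mathcal K_{i,k})\le C(\tau\ell)^{N_{i,k}}$ for each remaining row.*

(iv) *$1/\ell\le z_k\le\ell$ for all $k$.*

*Proof.* We prove each estimate up to time $\nu$, and then show that $\nu<n$ is unlikely.

*Proof of (ii) for $k\le\nu$.* Consider steps $k-\Delta,\dots,k-1$. More than $r$ of them fail to be ordinary with probability at most $(\Delta q)^{r+1}\le n^{-3}$. Outside that event, (P1) and (P3) bound the joint conditional density of their pivot rows by
$$(\Delta+1)^rn^{2r}(1-q)^{-\Delta}\le n^C.$$
If these rows were independent Gaussians, $\pm v_k$ would be uniform on the unit sphere of a $(\Delta+1)$-dimensional space determined by $\mathcal F_{k-\Delta-1}$. The vector $v_t$ is determined by the same information. By (A4), the bound in (ii) would then fail with probability at most $2e^{-\ell^2/2}$. This survives the factor $n^C$ and a union bound over $t,k$.

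*The bound on $H_k$.* A row rejected at step $k$ is offered again within $\Delta$ steps with probability at most $2\Delta/m_k$. By (P3), the expected number of such occurrences with $k\le\nu$ is $O(q\Delta\ell)=o(1)$. So w.h.p. the rejections of each row, up to time $\nu$, are at least $\Delta$ steps apart.

By (ii), any $j\le r$ of the corresponding vectors $v_t$ have Gram determinant at least $1/2$. By (4), their slabs have half-width at most $\tau\ell$. The intersection of these $j$ slabs therefore has measure at most $C(\tau\ell)^j$. For $j=r$ this is below $n^{-2}$, contradicting the first bound in (5). This proves (iii) up to time $\nu$. The second bound in (5) now gives $H_k\le C\ell^rm_k\le\ell^{r+1}m_k$ for all $k\le\min(\nu,n-1)$.

*The bound on $\gamma(\mathcal K_k)$.* Let $x$ be an extra independent row with law $\gamma$ conditioned on $\mathcal K_{k-1}$. The conditional mean of $\gamma(\mathcal K_{k-1})-\gamma(\mathcal K_k)$ is at most $\mathbb P(|x\cdot v_k|>b_k\mid\mathcal F_{k-1})$.

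On this event, unless $|x\cdot v_k|>\ell$, two things happen. The offered row $x_d$ satisfies $|x_d\cdot v_k|\le\tau\ell$, and $|x\cdot v_k|$ exceeds $|x_i\cdot v_k|$ for every fresh $i\ne d$. Given $d$, these events are independent. The second has probability at most $2/m_{k-1}$, by exchangeability and (P2).

Using (P1) and summing over $k$ gives
$$\mathbb E\big[1-\gamma(\mathcal K_{\min(\nu,n-1)})\big]\le C\tau\ell^{r+3}=Cq/\ell.$$
Markov's inequality, the bound on $H_k$, and (4) together prove (i).

*Proof of (iv).* The upper bound is (4). On $\{\nu\ge k\}$ there are at least $m_{k-1}/2$ fresh rows, and at least one. Each has $|x_i\cdot v_k|<1/\ell$ with conditional probability at most $1/\ell$, independently. The probabilities of $z_k<1/\ell$ therefore sum to $O(1/\ell)$. ∎

### 5.3. Proof of (I) of Theorem 2

Put $\bar s=\frac2{\sqrt\pi}\tau n\sqrt\ell$. We use the conditional estimates on $\{\nu\ge k\}$, which suffices by Lemma 6(i).

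*Upper bound.* For a fresh offered row $x_d$, the variable $x_d\cdot v_k$ has Lebesgue density at most $(1+o(1))/\sqrt{2\pi}$. The maximum of $|x_i\cdot v_k|$ over the other rows is independent of it. By (A2), that maximum has mean at most $(1+o(1))\sqrt{2\ell}$. So a fresh row is rejected with conditional probability at most $(1+o(1))\bar s/n$. By comparison with a binomial variable, there are w.h.p. at most $(1+o(1))\bar s$ first rejections.

By Lemma 6(iii), a row rejected twice has $\gamma(\mathcal K_{i,k})\le C(\tau\ell)^2$ at some time when it remains. Lemma 5 with $\omega=1$ bounds the probability of the latter event by $C(\tau\ell)^2$. The expected number of such rows is thus $o(\bar s)$, and each accounts for fewer than $r$ movements.

*Lower bound.* Fix $0<\eta<\min(a,1-a)$ and put $u=(1-\eta)\sqrt{2\ell}$. By (A3), a fresh row with $|x_d\cdot v_k|<\tau u$ is offered with conditional probability at least $(1-\eta-o(1))\bar s/n$. So w.h.p. this happens at $(1-\eta-o(1))\bar s$ or more steps. If such a step makes no movement, then $b_k<u$.

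Suppose more than $\eta\bar s$ steps have $b_k<u$. Choose $\lfloor n^{1-a-\eta}\rfloor$ of them at least $\Delta$ apart. The corresponding sets $\{|x\cdot v_k|>u\}$ are disjoint from $\mathcal K_{n-1}$. Each has measure $n^{-(1-\eta)^2+o(1)}$. By Lemma 6(ii), each pairwise intersection has measure at most $n^{-2(1-\eta)^2+o(1)}$. Bonferroni's inequality gives
$$1-\gamma(\mathcal K_{n-1})\ge n^{-a+\eta-\eta^2-o(1)}>q,$$
contradicting regularity. Hence $\Pi_\tau(G)\ge(1-2\eta-o(1))\bar s$ w.h.p. Let $\eta\to0$. ∎

### 5.4. Proof of (II) of Theorem 2

We split the product in Lemma 4 at $j=\Delta$. The distant steps supply the factor $\sqrt n$, and the most recent steps supply $n^{\phi(a)}$.

*Distant steps.* We claim that w.h.p., for all $\Delta<k<n$,
$$\prod_{j=\Delta+1}^k(1+X_{k+1-j,j})\asymp k/\Delta.\tag{6}$$
By (P1) and Gaussian tail bounds, w.h.p. for all $t,j$ we have $g_{t,j}^2\le C\ell$, and for $j>\Delta$,
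$$\Big|\sum_{i\le j}g_{t,i}^2-j\Big|\le C\sqrt{j\ell}.$$
Hence $\log(1+X_{t,j})=g_{t,j+1}^2/j+O(\ell^{3/2}j^{-3/2})$ for $j>\Delta$. The errors sum to $O(1)$.

By (P3), the conditional law of a pivot row is within $2q$ of $\gamma$ in total variation. So $\min(g_{t,j+1}^2,C\ell)$ has conditional mean $1+O(q\ell)$. Since $\sum_{j>\Delta}(\ell/j)^2\le1/\ell$, Azuma's inequality, applied up to time $\nu$, shows that the centered sum is $O(1)$ w.o.p. This proves (6).

*Upper bound for the recent steps.* Fix an integer $p$ attaining the minimum in $\phi(a)$. Put
$$\Xi_{t,j}=(1+X_{t,j})^{p/2}\,\mathbf 1\{\nu\ge t,\ z_t\ge1/\ell,\ |g_{t,j+1}|\le\ell\}.$$
We claim that
$$\mathbb E[\Xi_{t,j}\mid\mathcal F_{t-1}]\le\begin{cases}\ell^Cn^{a(p-j)_+},&j\le2p,\\[2pt]1+C/j,&2p<j\le\Delta.\end{cases}\tag{7}$$

At a rejection, $|g_{t,1}|=z_t\ge1/\ell$. Rejections therefore contribute at most $q\ell^C$.

A kept row has $|g_{t,1}|\ge\tau/\ell$. For $j\le2p$, (P1) bounds its contribution by
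$$\ell^C\Big(1+\int_{\tau/\ell}^1y^{j-1-p}\,dy\Big)\le\ell^{C'}n^{a(p-j)_+}.$$

Now let $j>2p$. Under $\gamma$, the variable $(1+X_{t,j})^{-1}$ is $\operatorname{Beta}(j/2,1/2)$. So $(1+X_{t,j})^{p/2}$ and its square both have mean $1+O(1/j)$. By (P3), ordinary steps contribute at most $(1-q)^{-1}(1+C/j)$. By Cauchy–Schwarz and (P1), the other kept rows contribute at most $\sqrt q\,\ell^C$. Since $j\le\Delta$, this proves (7).

Multiplying the bounds in (7) gives, for each $k$,
$$\mathbb E\prod_{j\le\min(k,\Delta)}\Xi_{k+1-j,j}\le\ell^Cn^{ap(p-1)/2}.$$
Apply Markov's inequality and a union bound over $k$. W.h.p. all the indicators equal $1$, so (6) and Lemma 4 give
$$\max_k|w_k|\le\Lambda:=\ell^Cn^{1/2+\phi(a)}.$$

*From the active column to all entries.* Let $I_k$ be the set of the first $k$ pivot rows. Given the first $k$ columns and offers, the later columns are independent Gaussians. By (A1), $|w_{k+1}|\ge h(I_k)/2$ with conditional probability at least $c$. Stopping at the first $k<n$ with $h(I_k)>2\Lambda$ shows that w.h.p. there is no such $k$.

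After $k$ steps, each entry of the active column $u>k$ equals $x_i\cdot w$. Here $w$ has first $k$ coordinates $-G_{I_k,[k]}^{-1}G_{I_k,u}$, has $u$th coordinate $1$, and vanishes elsewhere. By (A1), $|w|\le C\sqrt\ell\,h(I_k)$ w.o.p. Since $w$ is $\mathcal F_k$-measurable, (A2) gives $|x_i\cdot w|\le C\sqrt\ell\,|w|$ w.o.p. All entries are therefore at most $C\ell\Lambda$, proving the upper bound.

*Lower bound.* Let $p\ge2$ be the largest integer with $ap(p-1)/2\le1$. Put $\alpha_j=a$ for $j<p$, and $\alpha_p=(1-ap(p-1)/2)/p$, which lies in $[0,a]$. Then
$$\sum_{j\le p}j\alpha_j=1,\qquad\sum_{j\le p}\alpha_j=\frac1p+\frac{(p-1)a}2\ge\phi(a).$$
Set $\xi_j=\min(1,\ell n^{-\alpha_j})$. For large $n$, we have $\xi_j\ge\tau\ell$ and $\prod_j\xi_j^j\ge\ell/n$.

Call a window of $p$ steps ending at $k$ *successful* if the following holds for each $j\le p$, at step $t=k+1-j$. A fresh row is offered, $z_t\le\ell$, and the coordinates of that row along $v_{t,1},\dots,v_{t,j+1}$ lie in $[\xi_j,2\xi_j]^j\times[1,2]$. Such a row passes the threshold test, and it gives $X_{t,j}\ge1/(4j\xi_j^2)$.

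On $\{\nu\ge t\}$, the requirement at step $t$ has conditional probability at least $c\xi_j^j$, by (P2), (A3) and (4). Count steps after $\nu$ as automatically meeting their requirement. Then each window succeeds with conditional probability at least $c\ell/n$.

There are order $n$ disjoint windows in $[n/4,n/2]$. So w.h.p. one of them succeeds and $\nu=n$. For its endpoint $k$, Lemma 4 and (6) give
$$|w_{k+1}|\ge c\sqrt{n/\Delta}\,\prod_{j\le p}\xi_j^{-1}\ge n^{1/2+\phi(a)}\ell^{-C}.$$
The next active column contains an entry of size $z_{k+1}|w_{k+1}|\ge|w_{k+1}|/\ell$. Dividing by $\|G\|_{\max}$ completes the proof. ∎

## 6. Conclusions

On Gaussian matrices, the least possible growth is inversely proportional to the number $s$ of movements, throughout the range $1\le s\le n^{1-\delta}$. Threshold pivoting with $\tau=n^{-a}$ removes almost all the movements of GEPP, but its growth is polynomially larger than necessary.

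Three limitations remain. The orders constructed in Section 4 look ahead in the matrix, and we make no claim about their practical cost. The lower bound concerns exchanges with scalar pivots, and does not cover block pivots or modified entries. Theorem 2 does not cover thresholds that stay constant as $n\to\infty$.

## Appendix A. Notation and preliminaries

We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, and $Z^\dagger$ for the pseudoinverse. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and largest-entry norms. Constants $c,C$ may change between lines.

An event holds *w.h.p.* if its probability tends to $1$. An estimate holds *w.o.p.* if, for every fixed $D$, its constants can be chosen so that it fails with probability at most $n^{-D}$.

**(A1)** Let $X$ be a fixed matrix and $g$ a standard Gaussian vector. Put $V=(1+|Xg|^2)^{1/2}$ and $\kappa=(1+\|X\|_F^2)^{1/2}$. Then $\mathbb EV^2=\kappa^2$, and $V\le C\sqrt\ell\,\kappa$ w.o.p. Moreover,
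$$\mathbb P(V\ge\kappa/2)\ge c,\qquad\mathbb P(V\le u\kappa)\le Cu\quad(u>0).$$
The first of these is the Paley–Zygmund inequality. The second follows from $\mathbb Ee^{-t|Xg|^2}\le(1+2t\|X\|_F^2)^{-1/2}$.

**(A2)** Let $x$ have law $\gamma$ conditioned on a symmetric convex set. For each unit vector $v$, $\mathbb P(|x\cdot v|>u)\le2e^{-u^2/2}$. This follows from the Khatri–Šidák inequality [7], which says that such a set is positively correlated with every symmetric slab.

**(A3)** Suppose in addition that the set has measure at least $1-q$, where $q\to0$. On any fixed ball, the projection of $x$ onto a subspace has density at least $1-\sqrt q$ relative to Gaussian measure, for all small $q$.

To see this, let $f$ be the Gaussian measure of the sections of the set. It is even and log-concave by Prékopa's theorem [10], with $f\le1$ and $\mathbb Ef\ge1-q$. So $\{f\ge1-\sqrt q\}$ is symmetric and convex, with measure at least $1-\sqrt q$. If it omitted a point of the ball, it would lie in a slab of bounded width, which is impossible for small $q$.

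**(A4)** W.h.p. $\|G\|_{\max}\asymp\sqrt\ell$, $\|G\|_2\le3\sqrt n$ and $|\det G|^{1/n}\ge c\sqrt n$. If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $v$ is a fixed unit vector, then $\mathbb P(|u\cdot v|>x)\le2e^{-mx^2/2}$ [2]. Martingale differences satisfy $\mathbb E|\sum d_k|^{3/2}\le2\sum\mathbb E|d_k|^{3/2}$ [1]. For general background on GE, see [4].

## References

1. B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36 (1965).
2. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge, 1997.
3. I. S. Duff, A. M. Erisman and J. K. Reid. *Direct Methods for Sparse Matrices.* Oxford, 1986.
4. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
5. N. J. Higham and D. J. Higham. Large growth factors in Gaussian elimination with pivoting. *SIAM J. Matrix Anal. Appl.* 10 (1989).
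6. H. Huang and K. Tikhomirov. Average-case analysis of the Gaussian elimination with partial pivoting. arXiv:2206.01726.
7. C. G. Khatri, *Ann. Math. Statist.* 38 (1967); Z. Šidák, *J. Amer. Statist. Assoc.* 62 (1967).
8. N. Lindquist, M. Gates, P. Luszczek and J. Dongarra. Threshold pivoting for dense LU factorization. *ScalAH*, 2022.
9. J. Peca-Medlin. Distribution of the number of pivots needed using Gaussian elimination with partial pivoting on random matrices. *Ann. Appl. Probab.* 34 (2024), 2294–2325.
10. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).
11. A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28 (2006).
12. R. Shah and J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189.
13. D. A. Spielman and X. Yu. Large growth happens: Gaussian elimination with partial pivoting on random matrices. arXiv:2610.08701.
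14. A. Townsend. Gaussian elimination corrects pivoting mistakes. arXiv:1602.06602.
15. L. N. Trefethen and R. S. Schreiber. Average-case stability of Gaussian elimination. *SIAM J. Matrix Anal. Appl.* 11 (1990).
16. J. Urschel. On the growth factor of random matrices. arXiv:2610.06785.
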